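# Optimal Learning Trajectories as Solitons: Exact Undiscounted Loss Landscape Navigation in Symmetric Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule can be called optimal if it minimizes accumulated loss plus a quadratic cost of moving the parameters. What is the optimal rule for a model that must learn features? We study the undiscounted problem for the nonconvex loss $\frac14\|WW^T-A\|^2$, with $W\in\mathbb R^{d\times r}$ and $A$ known. Under a spectral gap and a generic non-resonance condition on $A$, we prove that every optimal trajectory, from any initialization, is an explicit multi-soliton. When $r=d$ and $A$ and the initial $WW^T$ are positive definite, the optimum is unique, and a global change of coordinates makes the optimal dynamics linear. When the top $r$ eigenvalues of $A$ are equal, as they are for a single neuron, we give the optimal rule in closed form. It can increase the loss even though the landscape has no spurious minima. Finally, in the positive definite case $r=d$, a square-root preconditioner is always within a factor $\sqrt2$ of optimal, whereas gradient descent can lose a factor $\sqrt d/2$ under every learning rate schedule.

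## 1 Introduction

Vastola, Gershman and Rajan [1] proposed deriving learning rules from a control problem. The learner chooses a whole path through parameter space, and pays both for its loss and for its speed. On a quadratic landscape, a short planning horizon gives gradient descent. An infinite horizon gives a *ballistic* rule, which preconditions the gradient by the inverse square root of the Hessian.

Planning should matter most on landscapes that are far from quadratic, with saddles, plateaus and competing features. But the exact solutions in [1] are confined to quadratic losses and a one-dimensional double well. What does the optimal learner do in a many-parameter network? Does it always descend the loss? Is the square root still useful away from a minimum?

For gradient descent, much of our understanding of such questions comes from exact solutions for linear networks and matrix factorization [2, 3]. We give a corresponding solution for *optimal* learning, in symmetric matrix factorization without discounting. There are three main findings.

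First, for generic targets with a spectral gap, all optimal trajectories belong to one explicit family of multi-solitons (Sec. 3). No alignment between the initial weights and the target is needed. At full width, with a positive definite target and invertible initial weights, we determine exactly which members of the family are optimal (Sec. 4).

Second, when the features to be learned have equal strength, the optimal rule has a closed form. Already for one neuron, it need not be gradient descent in any metric (Sec. 5).

Third, in the full-width setting, a square-root preconditioner is near-optimal in every dimension. No learning rate schedule gives gradient descent this property (Sec. 6).

These results supply a nonconvex benchmark in which a proposed learning rule can be compared with the true optimum. All proofs are in the appendices.

## 2 Mathematical formulation: navigating a feature-learning landscape

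**The objective.** We use the objective of [1] with a Euclidean metric, no drift, no discounting and a known loss $\mathcal L$. Write $\ell:=\mathcal L-\min\mathcal L$, and define

$$
J(W)=\int_0^\infty\Big(\tfrac12\|\dot W_t\|^2+\ell(W_t)\Big)dt,\qquad V(W_0)=\inf J(W). \tag{1}
$$

The infimum is over locally absolutely continuous trajectories starting at $W_0$. A trajectory attaining it is **optimal**. Norms and inner products are Frobenius unless marked otherwise. We have set the constants $\eta$ and $k$ of [1] to one, since they only rescale time and cost.

**The landscape.** Let $A$ be a symmetric $d\times d$ target, and let $W\in\mathbb R^{d\times r}$ hold the weights of $r\le d$ neurons. The loss is

$$
\mathcal L(W)=\tfrac14\|WW^T-A\|^2,\qquad \nabla\mathcal L(W)=(WW^T-A)W. \tag{2}
$$

Up to constants, this is the loss of several standard models:

- Hebbian principal component analysis with input covariance $A$ [4].
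- A two-layer network $x\mapsto\sum_a[(w_a^Tx)^2-\|w_a\|^2]$ with standard Gaussian inputs, squared error and teacher $x^TAx-\operatorname{tr}A$.
- A two-layer linear network with the usual balancing penalty [5], whose loss is $\frac12\|U_1U_2^T-Y\|^2+\frac18\|U_1^TU_1-U_2^TU_2\|^2$. Here $W$ stacks $U_1$ and $U_2$, and $A=2\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$.

Choose a basis in which $A=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$. Throughout, we assume the **gap condition**

$$
\lambda_r>0,\qquad\text{and}\qquad \lambda_r>\lambda_{r+1}\ \text{ if } r<d. \tag{3}
$$

Indices $a,b\le r$ label learned modes, $j>r$ labels discarded modes, and $m,n$ label either kind. Let $E$ consist of the first $r$ columns of $I_d$, let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and put $W_*=E\Lambda^{1/2}$. The minimizers of $\mathcal L$ are the matrices $W_*O$ with $O$ orthogonal.

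**What must be solved.** The Euler–Lagrange (EL) equations are

$$
\ddot W=(WW^T-A)W. \tag{4}
$$

If the weights are aligned with the eigenvectors of $A$, Eq. 4 has solutions made of independent scalar double wells. In general the entries of $W$ are coupled. The initial velocity, which is the learning rule, is unknown, and a solution of Eq. 4 need not minimize $J$.

## 3 Optimal learning trajectories are multi-solitons

**The ballistic rates.** The nonzero eigenvalues of the Hessian at $W_*$ are the squares of

$$
\omega_{ab}=\sqrt{\lambda_a+\lambda_b},\qquad \omega_{aj}=\omega_{ja}=\sqrt{\lambda_a-\lambda_j}.
$$

Let $\mathcal P$ be the set of ordered pairs $(m,n)$ with $\min(m,n)\le r$. An **amplitude array** is a family of reals $C_{mn}=C_{nm}$ indexed by $\mathcal P$. In the quadratic approximation of [1], the amplitudes of the Hessian modes decay independently:

$$
C_{mn}(t)=C_{mn}e^{-\omega_{mn}t}. \tag{5}
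$$

We will turn this linear motion into an exact solution of Eq. 4.

**The soliton family.** Split each rate as $\omega_{mn}=\kappa_{mn}+\kappa_{nm}$, where

$$
\kappa_{ab}=\frac{\omega_{ab}}2,\qquad \kappa_{aj}=\frac{\lambda_a}{2\omega_{aj}},\qquad \kappa_{ja}=\omega_{aj}-\kappa_{aj}.
$$

Define symmetric matrices $Q$ and $\hat C(t)$, with rows and columns indexed by $\mathcal P$, whose only nonzero entries are

$$
Q_{(m,n),(m,n')}=\frac1{\kappa_{mn}+\kappa_{mn'}},\qquad \hat C(t)_{(m,n),(n,m)}=C_{mn}(t).
$$

The denominators are nonzero under the **non-resonance condition**

$$
\lambda_j\ne\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}\qquad\text{for all }a,b\le r<j. \tag{6}
$$

This excludes a set of spectra of measure zero. It holds automatically if $r=d$ or $\lambda_{r+1}<\lambda_r/2$. Now set

$$
\tau_C(t)=\det\big(I+\hat C(t)Q\big),\qquad R(t)=\big(I+\hat C(t)Q\big)^{-1}\hat C(t),
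$$

and define the **multi-soliton** $W_C$ and an auxiliary $d\times d$ matrix $T_C$ by

$$
[W_C(t)]_{ma}=\sqrt{\lambda_a}\Big(\delta_{ma}-\sum_{n,n'}\frac{R(t)_{(m,n),(a,n')}}{\kappa_{an'}}\Big),\qquad [T_C(t)]_{mm'}=\sum_{n,n'}R(t)_{(m,n),(m',n')}. \tag{7}
$$

Both are rational functions of the amplitudes in Eq. 5. Call $C$ **admissible** if $\tau_C(t)>0$ for all $t\ge0$.

**Theorem 1.** *Assume Eqs. 3 and 6.*

*(a) If $C$ is admissible, then $W_C$ solves Eq. 4, converges to $W_*$, and has cost*

$$
J(W_C)=\tfrac23\operatorname{tr}\big(A\,T_C(0)\big)-\tfrac13\big\langle W_C(0),\dot W_C(0)\big\rangle. \tag{8}
$$

*(b) An optimal trajectory exists from every $W_0$. Every optimal trajectory equals $W_C(t)O$ for an admissible $C$ and a constant orthogonal $O$. Hence $V(W_0)$ is the minimum of Eq. 8 over admissible solutions $C$ of the algebraic equation*

$$
W_C(0)W_C(0)^T=W_0W_0^T. \tag{9}
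$$

*(c) For almost every $W_0$, Eq. 9 has finitely many admissible solutions.*

See Appendices A–C for the proof. For almost every initialization, the theorem replaces a search over paths by a comparison of finitely many explicit costs. It also shows that the ballistic rates, although computed at the minimum, govern the entire trajectory.

**Two examples.** For $d=r=1$, Eq. 7 gives the familiar kink $\sqrt\lambda\tanh(\sqrt{\lambda/2}\,(t+t_0))$ when $C>0$. For $r=1$, $A=\operatorname{diag}(1,0)$, $C_{11}=0$ and $C_{12}=-e^{-t_0}$ with $t_0>0$, it gives $(\coth(t+t_0),\operatorname{csch}(t+t_0))^T$. This neuron shrinks and turns at the same time.

## 4 At full width, optimal learning is linear in hidden coordinates

**Selecting the optimal soliton.** Let $r=d$, so that $A$ is positive definite by Eq. 3. Amplitude arrays are now symmetric $d\times d$ matrices. Associate to $C$ the Hankel operator on $L^2((0,\infty);\mathbb R^d)$ given by

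$$
(\Gamma_Cf)_a(x)=\sum_b\int_0^\infty C_{ab}\,e^{-\omega_{ab}(x+y)/2}f_b(y)\,dy .
$$

Its operator norm equals the spectral radius of the finite matrix $\hat C(0)Q$. Define

$$
\mathcal B=\{C:\|\Gamma_C\|_{\rm op}<1\},\qquad \Phi(C)=W_C(0)W_C(0)^T.
$$

The set $\mathcal B$ is the open unit ball of a norm, and $\Phi$ is a rational map.

**Theorem 2.** *Let $r=d$ and $A\succ0$. Then $\Phi$ is a real-analytic diffeomorphism from $\mathcal B$ onto the cone of positive definite matrices. From every invertible $W_0$, the unique optimal trajectory is*

$$
W_t=W_C(t)\,W_C(0)^{-1}W_0,\qquad C=\Phi^{-1}(W_0W_0^T),
$$

*and $V(W_0)$ is given by Eq. 8. In the coordinates $C=\Phi^{-1}(WW^T)$, optimal learning is exactly*

$$
\dot C_{ab}=-\sqrt{\lambda_a+\lambda_b}\;C_{ab}.
$$

See Appendix D. The linear ballistic dynamics of [1] are therefore globally exact, once they are written in the right coordinates.

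**Planning needs only the current gradient here.** When $W$ is invertible, $A=WW^T-\nabla\mathcal L(W)W^{-1}$. So the optimal rule in Theorem 2 is a function of the current weights and the current exact gradient. It needs no memory of earlier gradients.

## 5 A closed-form optimal rule can move uphill

**The rule.** A second case can be solved completely, at any width. Suppose that $\lambda_1=\dots=\lambda_r=:\lambda$, with the remaining eigenvalues arbitrary. For $r=1$ this adds nothing to Eq. 3. Define

$$
M(W)=\lambda I-A+\tfrac12WW^T,\qquad \varphi(x)=\tfrac23x^{3/2}-\lambda x^{1/2}.
$$

**Theorem 3.** *Assume Eq. 3 and $\lambda_1=\dots=\lambda_r=\lambda$. For every $W$,*

$$
V(W)=\operatorname{tr}\varphi(M(W))-\operatorname{tr}\varphi(M(W_*)). \tag{10}
$$

*If $E^TW_0$ is invertible, the optimal trajectory is unique and follows the rule*

$$
\dot W=M(W)^{-1/2}\Big(A-\tfrac\lambda2I-\tfrac12WW^T\Big)W. \tag{11}
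$$

See Appendix E. Non-resonance is not needed. Eq. 11 has an inverse square root preconditioner, but the matrix it preconditions is not the negative gradient $(A-WW^T)W$.

**Optimal learning is not always descent.** For one neuron, every local minimum of $\mathcal L$ is global. Even so, lower loss can mean higher future cost.

**Corollary 4.** *Let $r=1$, assume Eq. 3, and let $e_j$ be the $j$th basis vector, $j\ge2$.*

*(a) If $\lambda_2>0$, there is a nonempty open set of initial weights from which the optimal trajectory begins by strictly increasing the loss.*

*(b) If $\lambda_j\le\lambda_1/2$, then $V(c\,e_j)>V(0)$ for all $c\ne0$. If $\lambda_j>\lambda_1/2$, then $V(c\,e_j)<V(0)$ for all sufficiently small $c\neq0$.*

By (a), no rule $\dot w=-P\nabla\mathcal L$ with $P\succeq0$ is optimal on that set, however $P$ depends on time, weights or history. This rules out natural gradient descent in every metric, without invoking any drift term. Part (b) says that a neuron tuned to a feature at most half as strong as the best one would gain from a free reset to zero, even if the reset raised its loss.

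## 6 A square-root preconditioner is near-optimal at full width

Theorem 2 requires inverting $\Phi$. A much cheaper rule has the ballistic form, with $2W^TW$ in place of the Hessian:

$$
\dot W=-\nabla\mathcal L(W)\,(2W^TW)^{-1/2}. \tag{12}
$$

**Theorem 5.** *Let $r=d$.*

*(a) For every $A\succ0$ and invertible $W_0$, with $P_0=(W_0W_0^T)^{1/2}$, the rule in Eq. 12 has cost*

$$
J=\tfrac1{\sqrt2}\operatorname{tr}\Big(\tfrac13P_0^3-AP_0+\tfrac23A^{3/2}\Big)\le\sqrt2\,V(W_0).
$$

*It is exactly optimal if $P_0$ commutes with $A$.*

*(b) For every $d$, there are $A\succ0$ arbitrarily close to $I$ and $W_0=\varepsilon I$ with the following property. Every trajectory $\dot W=-\eta_t\nabla\mathcal L(W)$, with $\eta_t\ge0$ locally integrable, has $J\ge\frac12\sqrt d\;V(W_0)$.*

See Appendix F. The gap in (b) does not come from poor conditioning. From small weights, gradient descent learns distinct modes one after another [3]. A schedule can shorten the plateaus, but it cannot change the path. The optimal learner instead grows all modes together: as $\varepsilon\to0$, its trajectory tends to $A^{1/2}\tanh(t\sqrt{A/2})$.

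## 7 Discussion

The exact solution supports one message of [1] and qualifies another. Square-root rates persist far from any minimum, and at full width a square-root preconditioner is near-optimal. But repeatedly planning on a local convex quadratic model always gives a descent direction, so it misses the uphill moves of Corollary 4.

**Connection to physics.** Eq. 4 is a matrix version of the Garnier system [6], and belongs to a known family of integrable quartic Hamiltonians [7]. For $r=1$, its finite-action solutions were found by Hamilton–Jacobi separation in the study of field-theory kinks [8, 9]. In that case the eigenvalues of $M$ are, up to an affine change, Jacobi's elliptic coordinates. The single-neuron case of Eq. 10 is thus a form of that classical solution.

Eq. 7 adapts the reflectionless potentials of Kay and Moses [10] and their many-channel version [11]. The use of Hankel determinants follows Pöppe [12]. To our knowledge, the new results are the description of all minimizers at general width, the global optimality statements for $r>1$, and the consequences for learning rules.

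**Biological relevance.** Consider a neuron with small weights pointing almost along $e_j$. The proof of Corollary 4 shows that the optimal rule strengthens this component if $\lambda_j>\lambda_1/2$ and weakens it if $\lambda_j<\lambda_1/2$. The gradient rule [4] strengthens it whenever $\lambda_j>0$. Planning therefore produces a plasticity threshold set by the strongest available feature. Corollary 4(b) also gives an exact example in which resetting a unit [13] is beneficial.

**Related work.** That minimizers of objectives like Eq. 1 descend their own value function is known in discrete time [14] and with discounting [15]. Those results do not compute the value function for a network. Njaradi et al. [16] optimize the learning rate along the gradient path, whereas we also optimize the path. Guan and Cheng [17] prove minimality of matrix-valued kinks for conjugation-invariant potentials, using a reduction to diagonal matrices. A general target $A$ breaks that invariance.

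Shoji et al. [18] show that rules which steadily improve an objective can be written as natural gradient descent on it. Corollary 4 shows that the optimal rule can fail this premise for the loss itself. Eq. 12 is a half-power version of scaled gradient descent [19], and our claim concerns its guarantee, not its form. Rhee et al. [20] find that Muon also avoids stagewise learning in matrix factorization.

**Limitations.** We treat neither discounting nor noisy observations, and we cover asymmetric linear networks only with the balancing penalty. Theorem 1 excludes resonant spectra. When $1<r<d$ and the top eigenvalues differ, we have no rule for choosing among the solutions of Eq. 9 other than comparing their costs. The map $\Phi$ is explicit, but we give no closed form for its inverse.

## Appendix A: Existence and basic properties of optimal trajectories

**The Hessian.** Let $\mathcal M=\{W_*O\}$ be the set of minimizers, and let

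$$
S_*=W_*W_*^T-A=\operatorname{diag}(0,\dots,0,-\lambda_{r+1},\dots,-\lambda_d).
$$

The Hessian at $W_*$ is the map $Z\mapsto Z\Lambda+W_*Z^TW_*+S_*Z$. The matrices $(e_ae_b^T+e_be_a^T)W_*$ and $e_je_a^TE$ are eigenvectors, with positive eigenvalues $\omega_{ab}^2$ and $\omega_{aj}^2$. They span a space of dimension $dr-r(r-1)/2$. The remaining directions are tangent to $\mathcal M$ and form the kernel.

Write $\delta=\operatorname{dist}(W,\mathcal M)$. Since $\ell$ is coercive and positive off $\mathcal M$, there are constants $c_1,c_2>0$ with

$$
\ell\ge c_1\min(\delta,1)^2\ \text{ everywhere},\qquad \ell\le c_2\delta^2\ \text{ for }\delta\le1. \tag{13}
$$

In particular, every trajectory of finite cost has $\liminf_{t\to\infty}\delta(W_t)=0$.

**Lemma 6.** *The function $V$ is finite and continuous, and an optimal trajectory exists from every $W_0$. Every optimal trajectory solves Eq. 4 and has rank $r$ for all $t>0$. Moreover, $(W_t,\dot W_t)$ converges exponentially fast to a point of $\mathcal M\times\{0\}$.*

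*Proof.* Moving to the nearest point of $\mathcal M$ in unit time shows that $V$ is finite, and that $V\le c_3\delta^2$ for $\delta\le1$. Joining nearby points at unit speed shows that $V$ is locally Lipschitz. Also,

$$
\tfrac12\|\dot W\|^2+\ell\ge\sqrt{2\ell}\,\|\dot W\|. \tag{14}
$$

Since $|\dot\delta|\le\|\dot W\|$, Eqs. 13 and 14 give $V\ge c_4\min(\delta,1)^2$.

A minimizing sequence is bounded in $H^1$ on each bounded interval. A subsequence therefore converges weakly in $H^1_{\rm loc}$ and locally uniformly. Its limit is optimal by lower semicontinuity.

Now take any optimal trajectory. Compactly supported variations give Eq. 4, so the trajectory is smooth. The energy $\frac12\|\dot W\|^2-\ell$ is constant and integrable, hence zero. Tails of optimal trajectories are optimal, so

$$
v(t):=V(W_t)=\int_t^\infty2\ell\to0.
$$

Thus $\delta\to0$, and eventually $\dot v=-2\ell\le-(2c_1/c_3)v$. It follows in turn that $v$, $\delta$, $\ell$ and $\|\dot W\|=\sqrt{2\ell}$ decay exponentially. This proves the convergence claim.

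Finally, suppose that $W_{t_0}x=0$ for some $t_0>0$ and unit vector $x$. Multiply the trajectory on the right by $I-2xx^T$ after time $t_0$. The result is continuous and has the same cost, so it is optimal and hence smooth. This forces $\dot W_{t_0}x=0$. But $y=Wx$ solves the linear equation $\ddot y=(WW^T-A)y$, so $y\equiv0$. This contradicts convergence to a matrix of rank $r$. ∎

## Appendix B: Multi-solitons solve the Euler–Lagrange equations

Here we prove Theorem 1(a).

**Setup.** All $\kappa_{an}$ are positive. Since $\kappa_{ja}=(\omega_{aj}^2-\lambda_j)/(2\omega_{aj})$,

$$
\kappa_{ja}+\kappa_{jb}=\tfrac12(\omega_{aj}+\omega_{bj})\Big(1-\frac{\lambda_j}{\omega_{aj}\omega_{bj}}\Big).
$$

This can vanish only if $(\lambda_a-\lambda_j)(\lambda_b-\lambda_j)=\lambda_j^2$, which Eq. 6 excludes. So $Q$ is well defined.

Let $\kappa$ be the diagonal matrix with entries $\kappa_{mn}$. Let $B$ be the $\mathcal P\times d$ matrix with $B_{(m,n),m'}=\delta_{mm'}$. Let $u$ be the $\mathcal P\times r$ matrix whose only nonzero entries are $u_{(a,n),a}=1/\kappa_{an}$. Dropping the subscript $C$, we have

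$$
T=B^TRB,\qquad W=\Psi\Lambda^{1/2},\qquad \Psi:=E-B^TRu,
$$

$$
\kappa u=BE,\qquad \kappa Q+Q\kappa=BB^T. \tag{15}
$$

The identities we need are rational in the amplitudes $C_{mn}(t)$, with denominators that are powers of $\tau$. By continuity, we may prove them assuming that no amplitude vanishes. Then $\hat C$ is invertible and $R^{-1}=\hat C^{-1}+Q$. In particular, $R$ is symmetric.

**Step 1: a Riccati equation.** The nonzero entries of $\hat C^{-1}$ lie at positions $((m,n),(n,m))$ and grow at rates $\omega_{mn}=\kappa_{mn}+\kappa_{nm}$. Using Eq. 15,

$$
\dot R=-R(\kappa\hat C^{-1}+\hat C^{-1}\kappa)R=-\kappa R-R\kappa+RBB^TR. \tag{16}
$$

**Step 2: the residual.** Let $D$ be diagonal, with entries $D_{an}=\lambda_a/\kappa_{an}$ and $D_{ja}=0$. Checking entries gives

$$
u\Lambda E^T=DB,\qquad u\Lambda u^T=DQ+QD.
$$

Therefore

$$
WW^T-W_*W_*^T=B^T\big[-RD-DR+R(DQ+QD)R\big]B=-B^TR(D\hat C^{-1}+\hat C^{-1}D)RB.
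$$

Our choice of $\kappa$ gives $D_{mn}+D_{nm}=2\omega_{mn}$ for every pair. Hence $D\hat C^{-1}+\hat C^{-1}D=2(\kappa\hat C^{-1}+\hat C^{-1}\kappa)$, and Eq. 16 yields

$$
WW^T-A=S_*+2\dot T. \tag{17}
$$

**Step 3: a Schrödinger equation.** Let $s$ be diagonal, with entry $(S_*)_{mm}$ at the pair $(m,n)$. Then

$$
sQ=Qs,\qquad B^Ts=S_*B^T,\qquad su=0,\qquad S_*E=0.
$$

The matrix $\mathcal E=\kappa^2-s$ commutes with $\hat C$, because $\kappa_{ab}=\kappa_{ba}$ and $\kappa_{ja}^2+\lambda_j=\kappa_{aj}^2$. So by Eq. 15,

$$
\mathcal ER-R\mathcal E=R(Q\kappa^2-\kappa^2Q)R=R(BB^T\kappa-\kappa BB^T)R.
$$

Put $Z=B^T\kappa R$. Writing $\kappa^2R=sR+R\mathcal E+(\mathcal ER-R\mathcal E)$, we get

$$
\begin{aligned}
B^T\kappa^2Ru&=S_*B^TRu+(ZB)^TE+TZu-(ZB)^TB^TRu\\
&=-S_*\Psi+(ZB)^T\Psi+TZu .
\end{aligned}
$$

Eq. 16 gives $\dot Ru=-\kappa Ru-RB\Psi$ and $\dot T=-ZB-(ZB)^T+T^2$. Consequently,

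$$
\dot\Psi=Zu+T\Psi,\qquad \dot Zu=-B^T\kappa^2Ru-ZB\Psi=(S_*+\dot T-T^2)\Psi-TZu .
$$

Differentiating once more,

$$
\ddot\Psi=\dot Zu+\dot T\Psi+T(Zu+T\Psi)=(S_*+2\dot T)\Psi .
$$

Together with Eq. 17, this proves Eq. 4 wherever $\tau\neq0$.

**Step 4: the cost.** Let $C$ be admissible. As $t\to\infty$, the matrices $W-W_*$, $\dot W$ and $T$ tend to zero exponentially. The energy is therefore zero, so $\|\dot W\|^2=2\ell$ and $J=\int\|\dot W\|^2$.

Let $S=WW^T-A$. We have $\operatorname{tr}(S_*A)=-\|S_*\|^2$ and $\|S\|^2-\|S_*\|^2=4\ell$. By Eqs. 4 and 17,

$$
\frac d{dt}\langle W,\dot W\rangle=\|\dot W\|^2+\|S\|^2+\operatorname{tr}(SA)=3\|\dot W\|^2+2\operatorname{tr}(A\dot T).
$$

Integrating over $[0,\infty)$ gives Eq. 8. ∎

**A determinant identity.** Jacobi's formula gives $\frac d{dt}\log\tau=-\operatorname{tr}(R(\kappa Q+Q\kappa))=-\operatorname{tr}T$. By Eq. 17, wherever $\tau_C>0$,

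$$
\|W_C(t)\|^2=\operatorname{tr}\Lambda-2\frac{d^2}{dt^2}\log\tau_C(t). \tag{18}
$$

## Appendix C: Every optimal trajectory is a multi-soliton

Here we prove Theorem 1(b) and (c). Take an optimal trajectory. By Lemma 6, after multiplying it by a constant orthogonal matrix, $z=(W-W_*,\dot W)$ is $O(e^{-\alpha t})$ for some $0<\alpha<\min\omega_{mn}$.

**Decaying solutions are determined by their stable part.** We recall the standard argument. Write Eq. 4 as $\dot z=\mathcal Az+N(z)$, where $N$ is a polynomial with no constant or linear term. Let $\Pi$ be the spectral projection of $\mathcal A$ onto its negative eigenvalues $-\omega_{mn}$. The other eigenvalues are $\omega_{mn}$ and $0$, and $\|e^{-s\mathcal A}(I-\Pi)\|=O(1+s)$ for $s\ge0$. So every solution that is $O(e^{-\alpha t})$ satisfies

$$
z(t)=e^{t\mathcal A}\Pi z(0)+\int_0^te^{(t-s)\mathcal A}\Pi N(z(s))\,ds-\int_t^\infty e^{(t-s)\mathcal A}(I-\Pi)N(z(s))\,ds.
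$$

Suppose two such solutions have the same $\Pi z(0)$ and stay in a ball of radius $\epsilon$ about zero. Subtracting their equations shows that $h=\sup_te^{\alpha t}\|z(t)-z'(t)\|$ satisfies $h\le O(\epsilon)h$. For small $\epsilon$, they coincide.

**The solitons realize every small stable part.** Let $z_C=(W_C-W_*,\dot W_C)$. To first order in $C$, Eq. 7 reads

$$
[W_C(t)-W_*]_{ma}=-\frac{\sqrt{\lambda_a}}{\kappa_{am}}\,C_{ma}e^{-\omega_{ma}t}. \tag{19}
$$

Each independent amplitude thus excites exactly one of the Hessian eigenvectors listed in Appendix A, at its decaying rate. So the derivative of $C\mapsto z_C(0)$ at zero is an isomorphism onto the range of $\Pi$. By the inverse function theorem, $C\mapsto\Pi z_C(0)$ is a local diffeomorphism at zero. Also, $z_C(t)=z_{C(t)}(0)=O(\|C\|e^{-\alpha t})$ for small $C$.

For large $t_0$, we can therefore choose a small $C'$ with $\Pi z_{C'}(0)=\Pi z(t_0)$, and conclude that $z(t_0+t)=z_{C'}(t)$ for $t\ge0$. Setting $C=C'(-t_0)$ gives $W_t=W_C(t)$ and $\tau_C(t)>0$ for $t\ge t_0$.

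**The formula holds back to time zero.** Suppose that $\tau_C$ has a zero in $[0,t_0]$, and let $t_1$ be the last one. On $(t_1,\infty)$, both $W$ and $W_C$ solve Eq. 4, so they agree. By Eq. 18, the second derivative of $\log\tau_C$ is then bounded on $(t_1,t_0]$. So $\log\tau_C$ is bounded there, contradicting $\tau_C(t_1)=0$. Hence $C$ is admissible and $W=W_C$ on $[0,\infty)$.

Conversely, if an admissible $C$ solves Eq. 9, then $W_0=W_C(0)O$ for some orthogonal $O$. The trajectory $W_C(t)O$ has the cost in Eq. 8. This proves (b).

**Finiteness.** The map $(C,O)\mapsto W_C(0)O$, defined where $\tau_C(0)\ne0$, is smooth and semialgebraic. Its domain and target both have dimension $dr$. By Sard's theorem, almost every $W_0$ is a regular value. Its preimage is then discrete and semialgebraic, hence finite. This proves (c). ∎

## Appendix D: Global optimality at full width

Here $r=d$, $A\succ0$ and $\ell=\mathcal L$.

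### D.1 A certificate of optimality

The following lemma uses the classical Riccati completion of squares.

**Lemma 7.** *Let $W$ solve Eq. 4 and be invertible for all $t\ge0$. Suppose that $(W,\dot W)$ converges exponentially to a point of $\mathcal M\times\{0\}$. Put $X=WW^T$ and $K=-\dot WW^{-1}$. Then for every trajectory $U$ of finite cost, with $Y=UU^T$,*

$$
J(U)-J(W)=\tfrac12\langle K_0,Y_0-X_0\rangle+\int_0^\infty\Big(\tfrac12\|\dot U+KU\|^2+\tfrac14\|Y-X\|^2\Big)dt. \tag{20}
$$

*In particular, $W$ is the unique optimal trajectory from $W_0$.*

*Proof.* Let $S=X-A$. By Eq. 4, the matrix $W^T\dot W-\dot W^TW$ is constant, and it tends to zero. So $K$ is symmetric. Eq. 4 also gives $\dot K=K^2-S$. Hence

$$
\begin{aligned}
\tfrac12\|\dot U\|^2&=\tfrac12\|\dot U+KU\|^2-\tfrac12\tfrac d{dt}\langle K,Y\rangle-\tfrac12\langle S,Y\rangle,\\
\tfrac14\|Y-A\|^2&=\tfrac14\|Y-X\|^2+\tfrac12\langle S,Y-X\rangle+\tfrac14\|S\|^2 .
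\end{aligned}
$$

Add these identities, subtract the same sum with $U=W$, and integrate. The boundary term at infinity vanishes, because $K$ decays exponentially while finite cost implies $\|U_t\|^2=O(1+t)$. This proves Eq. 20.

If $U_0=W_0$, the right side is nonnegative. It vanishes only if $\dot U=-KU$, which means $U=W$. ∎

### D.2 Proof of Theorem 2

**Two determinants.** Define $\mathcal O:\mathbb R^{\mathcal P}\to L^2$ by $(\mathcal O\xi)_a(x)=\sum_b\xi_{(a,b)}e^{-\kappa_{ab}x}$. Then $\Gamma_{C(t)}=\mathcal O\hat C(t)\mathcal O^*$ and $\mathcal O^*\mathcal O=Q$. So $\Gamma_{C(t)}$ is self-adjoint, has finite rank, and has the same nonzero eigenvalues as $\hat C(t)Q$, with multiplicity.

We now have $E=I$ and $u=\kappa^{-1}B$. Sylvester's determinant identity, Eq. 15, and the relation $I-RQ=(I+\hat CQ)^{-1}$ give

$$
\det\Psi=\det(I-R\kappa^{-1}BB^T)=\det(I-RQ-R\kappa^{-1}Q\kappa)=\frac{\det(I-\hat C\kappa^{-1}Q\kappa)}{\det(I+\hat CQ)}.
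$$

At full width, $\kappa$ commutes with $\hat C$. Therefore

$$
\tau_C(t)=\det(I+\Gamma_{C(t)}),\qquad \det W_C(t)=\sqrt{\det A}\;\frac{\det(I-\Gamma_{C(t)})}{\det(I+\Gamma_{C(t)})}. \tag{21}
$$

**Every point of $\mathcal B$ gives an optimal trajectory.** Up to translation, $\Gamma_{C(t)}$ is the compression of $\Gamma_C$ to functions supported on $(t,\infty)$. So if $C\in\mathcal B$, then $C(t)\in\mathcal B$ for all $t\ge0$. By Eq. 21, $C$ is admissible and $W_C(t)$ is always invertible. Thus $\Phi(C)\succ0$. By Lemma 7, each $W_C(t)O$ is the unique optimal trajectory from its starting point.

**$\Phi$ is onto.** Let $X_0\succ0$. By Theorem 1 and Lemma 6, an optimal trajectory from $X_0^{1/2}$ has the form $W_C(t)O$ with $C$ admissible, and it is invertible for all $t\ge0$. By Eq. 21, neither $1$ nor $-1$ is ever an eigenvalue of $\Gamma_{C(t)}$. So the continuous function $\|\Gamma_{C(t)}\|_{\rm op}$ never equals one. It tends to zero, and hence $C\in\mathcal B$.

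**$\Phi$ is injective.** For $C\in\mathcal B$, put $K(C)=-\dot W_C(0)W_C(0)^{-1}$. Apply Eq. 20 to $W_C$ and $W_{C'}$ in both orders, and add the results:

$$
\big\langle K(C')-K(C),\,\Phi(C')-\Phi(C)\big\rangle\ge\int_0^\infty\big\|\Phi(C'(t))-\Phi(C(t))\big\|^2dt. \tag{22}
$$

So $\Phi(C)=\Phi(C')$ implies $\Phi(C(t))=\Phi(C'(t))$ for all $t\ge0$. By Eq. 19, $[d\Phi_0(H)]_{ab}=-2\omega_{ab}H_{ab}$, so $\Phi$ is a diffeomorphism near zero. Taking $t$ large gives $C(t)=C'(t)$, and hence $C=C'$.

**$\Phi$ has an invertible derivative.** Suppose that $d\Phi_C(H)=0$. Put $C'=C+\epsilon H$ in Eq. 22, divide by $\epsilon^2$, and let $\epsilon\to0$. Fatou's lemma gives $d\Phi_{C(t)}(H(t))=0$ for all $t\ge0$. Taking $t$ large gives $H=0$.

The analytic inverse function theorem now shows that $\Phi$ is an analytic diffeomorphism. The linear dynamics follow from $W_C(t)W_C(t)^T=\Phi(C(t))$. ∎

## Appendix E: Deriving the closed-form rule

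### E.1 Proof of Theorem 3

Let $F(W)$ denote the right side of Eq. 10. It is coercive and vanishes on $\mathcal M$. The eigenvalues of $M^{1/2}$ are the singular values of the block matrix $[(\lambda I-A)^{1/2},\,W/\sqrt2]$. So $F$ is a linear combination of a nuclear norm, a cubed Schatten 3-norm and a constant. In particular, it is locally Lipschitz.

**$F$ solves the Hamilton–Jacobi equation.** Put $N=E^TW$. The kernel of $\lambda I-A$ is the range of $E$. Hence $ME=\frac12WN^T$, and $M\succ0$ exactly when $N$ is invertible. On this open set of full measure,

$$
M^{-1}W=2EN^{-T},\qquad W^TM^{-1}W=2I_r,\qquad \nabla F=\varphi'(M)W .
$$

Since $\varphi'(x)^2=x-\lambda+\lambda^2/(4x)$,

$$
\|\nabla F\|^2=\tfrac12\|W^TW\|^2-\operatorname{tr}(W^TAW)+\tfrac12r\lambda^2=2\ell(W). \tag{23}
$$

**Lower bound.** Eq. 23 holds almost everywhere, and $\ell$ is continuous. So the Lipschitz constant of $F$ on any ball is at most the supremum of $\sqrt{2\ell}$ on that ball. Along any trajectory, it follows that $|\frac d{dt}F|\le\sqrt{2\ell}\,\|\dot W\|$ almost everywhere. Integrate Eq. 14 up to a sequence of times at which $\delta\to0$. This gives $V\ge F$.

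**The bound is attained.** Eq. 11 is the flow $\dot W=-\nabla F$. Start it with $N$ invertible. The trajectory is bounded, because $F$ decreases. Using $WN^T=2ME$,

$$
\dot NN^T=E^T(\lambda M^{1/2}-2M^{3/2})E\succeq-2\|M\|_{\rm op}^{1/2}E^TME=-\|M\|_{\rm op}^{1/2}NN^T.
$$

So $N_tN_t^T\succeq e^{-ct}N_0N_0^T$ for some constant $c$, and the flow exists for all time.

By Eq. 23, its running cost equals $-\frac d{dt}F$. Its total cost is therefore finite, so $\liminf\delta=0$ and $J=F(W_0)$. Thus $V=F$ on a dense set, and everywhere by continuity.

**Uniqueness.** Along any optimal trajectory, the nonnegative function $\frac12\|\dot W\|^2+\ell+\frac d{dt}F$ has integral zero. While $N$ is invertible, this function equals $\frac12\|\dot W+\nabla F\|^2$. The trajectory must therefore follow the flow above, which keeps $N$ invertible. ∎

### E.2 Proof of Corollary 4

Take $w=ce_j+\epsilon e_1$ with $c>0$, and let $\epsilon\downarrow0$. Put $\nu=\lambda_1-\lambda_j+c^2/2$. The plane spanned by $e_1$ and $e_j$ is invariant under $M$. On it, $M$ has unit eigenvectors $v_0\to e_1$ and $v_1\to e_j$, with eigenvalues tending to $0$ and $\nu$.

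The component of $\dot w=-\varphi'(M)w$ along $v_1$ tends to $-c\varphi'(\nu)$. Its component along $v_0$ stays bounded, by Eq. 23. Since $\nabla\mathcal L\to(c^2-\lambda_j)ce_j$,

$$
\frac{d\mathcal L}{dt}\to c^2(\lambda_j-c^2)\,\varphi'(\nu),\qquad \varphi'(\nu)=\frac{\lambda_1+c^2-2\lambda_j}{2\sqrt\nu}.
$$

The limit is positive when $\max(0,2\lambda_j-\lambda_1)<c^2<\lambda_j$. This interval is nonempty if $0<\lambda_j<\lambda_1$. Fix a small $\epsilon>0$. The rule is continuous on $\{w_1\ne0\}$, which proves (a).

For (b), Eq. 10 gives

$$
V(ce_j)-V(0)=\varphi(\lambda_1-\lambda_j+c^2/2)-\varphi(\lambda_1-\lambda_j).
$$

The function $\varphi$ strictly decreases on $[0,\lambda_1/2]$ and strictly increases afterwards. ∎

## Appendix F: Comparing the square-root rule with gradient descent

Here we prove Theorem 5.

**The cost of the square-root rule.** Write $W_0=P_0O$ with $O$ orthogonal. Eq. 12 is solved by $W_t=P_tO$, where

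$$
\dot P=(A-P^2)/\sqrt2 .
$$

If $x$ is a unit eigenvector of $P$ with eigenvalue $p>0$, then $x^T\dot Px$ is positive for $p<\sqrt{\lambda_d}$ and negative for $p>\sqrt{\lambda_1}$. So the spectrum of $P$ stays in a compact subset of $(0,\infty)$. The residual $S=P^2-A$ satisfies $\dot S=-(PS+SP)/\sqrt2$, and hence decays exponentially.

On symmetric matrices, define

$$
G(P)=\tfrac1{\sqrt2}\operatorname{tr}\big(\tfrac13P^3-AP+\tfrac23A^{3/2}\big).
$$

Then $\dot P=-\nabla G$, $\|\nabla G\|^2=2\ell$ and $G(A^{1/2})=0$. Thus $J=\int\|\nabla G\|^2=G(P_0)$.

**Comparison with the optimum.** The Araki–Yamagami inequality [21] states that, for square matrices,

$$
\|(UU^T)^{1/2}-(WW^T)^{1/2}\|\le\sqrt2\,\|U-W\|.
$$

Along an optimal trajectory, put $P_t=(W_tW_t^T)^{1/2}$. Then $|\frac d{dt}G(P_t)|\le\sqrt2\sqrt{2\ell}\,\|\dot W\|$. Integrating and using Eq. 14 gives $G(P_0)\le\sqrt2\,V(W_0)$.

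If $P_0$ commutes with $A$, the square-root rule is diagonal in a common eigenbasis. It then satisfies $\ddot P=-\sqrt2P\dot P=(P^2-A)P$, so it is optimal by Lemma 7. This proves (a).

**Gradient descent.** Claim (b) is trivial for $d\le4$. For $d\ge5$, choose any $1<\lambda_d<\dots<\lambda_1\le1.2$. In terms of $s=\int_0^t\eta$, gradient descent from $\varepsilon I$ is diagonal, with increasing entries

$$
w_a(s)^2=\frac{\lambda_a}{1+(\lambda_a\varepsilon^{-2}-1)e^{-2\lambda_as}} .
$$

Finite cost requires $s\to\infty$. By Eq. 14, $J$ is then at least the integral of $\sqrt{2\ell}$ with respect to arc length along this curve. That integral does not depend on the schedule.

Choose numbers

$$
0=\sigma_0<1/\lambda_1<\sigma_1<\dots<1/\lambda_d<\sigma_d,
$$

and let $\varepsilon\to0$. As $s/\log(1/\varepsilon)$ runs from $\sigma_{a-1}$ to $\sigma_a$, the entry $w_a$ grows from $o(1)$ to $\sqrt{\lambda_a}-o(1)$. Meanwhile $w_b=o(1)$ for all $b>a$, so $2\ell\ge(d-a)/2-o(1)$ on this stretch. Therefore, uniformly over schedules,

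$$
J\ge\sum_{a=1}^d\sqrt{(d-a)/2}-o(1)\ge\tfrac{\sqrt2}3(d-1)^{3/2}-o(1).
$$

By (a),

$$
V(\varepsilon I)=G(\varepsilon I)\to\tfrac{\sqrt2}3\operatorname{tr}A^{3/2}\le\tfrac{\sqrt2}3(1.2)^{3/2}d.
$$

The ratio $J/V$ is thus at least $(0.8/1.2)^{3/2}\sqrt d-o(1)$. This exceeds $\frac12\sqrt d$ for small $\varepsilon$. ∎
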